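# Pure Adaptive Search Is Asymptotically Optimal for Star-Convex Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Pure adaptive search draws each new point uniformly from the region that improves on the last one. Its linear iteration bound was stated for convex programs, but the proof needs only star-convexity about the optimum. We ask whether any method can make better use of the samples under this hypothesis. A method may remember everything, choose which improving region to sample, and evaluate the objective at a fixed number of further points per sample. For dimension $n\ge2$ and $m\ge2$, we show that the worst case number of samples needed for an $m$-fold improvement with fixed confidence is $(1+o(1))\,n\ln m$ as $n\ln m\to\infty$. Pure adaptive search attains this number. For fixed $m$ and $\delta>0$, even $n^{1-\delta}$ evaluations per sample do not change it. The hard objectives are nonconvex, and their Lipschitz constants depend on the method.

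---

Adaptive search is the branch of Monte Carlo optimization that samples from regions of improving objective value. Its reference algorithm is pure adaptive search, for which Patel, Smith and Zabinsky [1988] proved an iteration bound linear in the dimension of a convex program. Zabinsky and Smith [1992] related the algorithm to a Poisson process and obtained a linear bound for Lipschitz programs. Later models retain such bounds under other sampling rules (e.g., Romeijn and Smith [1994], Bulger and Wood [1998]). These are all upper bounds for particular algorithms.

In this paper we ask for a converse. Pure adaptive search forgets where its earlier points lay, and it never tries a point of its own choosing. Yet the proof of its linear bound rests on a strong geometric fact, the convexity inequality along every segment that ends at the optimum. Functions with this property are called star-convex (Nesterov and Polyak [2006]). Under boundedness assumptions they can be minimized in polynomial time from function values alone (Lee and Valiant [2016]). One might therefore expect that averaging the samples, extrapolating from them, or searching near them would save many iterations.

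We show that in the worst case the saving is asymptotically nil. Pure adaptive search is minimax optimal for star-convex programs, including the leading constant, both in high dimension and at high accuracy.

Known lower bounds do not give this. Those of Nemirovski and Yudin [1983] concern local oracles, as do the nearly quadratic bounds for exact function values of Kerger [2026] and Zhang, Zhang, Qi and Lin [2026]. A uniform improving point is not local information: it comes from a region that contains the optimum, and pure adaptive search needs only linearly many of them.

Our hard objective is a convex function multiplied by a random factor that is constant on rays from the optimum. The freedom to prescribe a star-convex function ray by ray was pointed out by Lee and Valiant [2016]. We give the factor a lower tail with exponent just below $n$. Each improving region is then dominated in volume by thin spikes, and a sample from them says nothing about where they meet. The same factor acts as noise on evaluations, which we handle by change of measure, as in Jamieson, Nowak and Recht [2012] and Shamir [2013].

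## 1. Adaptive Search Procedures

Consider the program

$$\min f(x)\quad\text{subject to } x\in S, \tag{P}$$

where $S\subset\mathbb R^n$ is compact and convex with nonempty interior, and $f$ is continuous with a unique minimizer $x_*$. Let $y_*$ and $y^*$ be the least and greatest values of $f$. We call (P) *star-convex* if

$$f(x_*+t(x-x_*))\le y_*+t\,(f(x)-y_*)\qquad(x\in S,\ 0\le t\le1).$$

Write $S(y)=\{x\in S:f(x)\le y\}$, and let $\nu$ denote volume. A *procedure with $w$ evaluations*, where $w\ge1$, is any method of the following form.

**Step 0.** Receive $S$ and set $i=1$.

**Step 1.** Evaluate $f$ at $w$ points of $S$, chosen one after another.

**Step 2.** Choose a threshold $y$, possibly $+\infty$, that is not below the best value observed so far. Receive a point uniformly distributed in $S(y)$, together with its value. Increase $i$ by one and return to Step 1.

Each choice is an arbitrary measurable function of the entire history and a random seed. Computation is free. Pure adaptive search is the procedure that ignores Step 1 and takes as threshold the value of its last sample, starting from $+\infty$. The restriction in Step 2 is what makes the sampled region an improving region. Without it one could simply bisect on $y$.

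If $Y_k$ is the best value observed in $k$ iterations, put

$$Z_k=\frac{Y_k-y_*}{y^*-y_*}.$$

An *$m$-fold improvement* is the event $Z_k\le1/m$. Let $K_{\alpha,m}(n,w)$ be the least $k$ for which some procedure achieves this with probability at least $1-\alpha$ on every star-convex program in $\mathbb R^n$. Throughout,

$$H=n\ln m,$$

and $\Gamma_k=E_1+\dots+E_k$ is a sum of independent exponential variables of mean one.

The upper bound is essentially that of Patel, Smith and Zabinsky [1988] and Zabinsky and Smith [1992]. We recall its proof.

**Proposition 1.1:** *On every star-convex program, pure adaptive search satisfies $\Pr(Z_k\le1/m)\ge\Pr(\Gamma_k\ge H)$. Hence*

$$K_{\alpha,m}(n,w)\le\big\lceil H+\sqrt{H/\alpha}+1/\alpha\big\rceil .$$

**Proof:** Shrinking $S(y)$ toward $x_*$ by a factor $t$ gives a subset of $S(y_*+t(y-y_*))$. So, given the past, the next sample multiplies the gap by at most $t$ with probability at least $t^n$. Therefore $-n\ln Z_k$ is stochastically at least $\Gamma_k$. For $k>H$, Chebyshev's inequality gives $\Pr(\Gamma_k<H)\le k/(k-H)^2$, which is at most $\alpha$ for the stated $k$. ∎

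For the lower bounds we may assume that Step 1 never repeats a point whose value is known. A repetition can be replaced by a new point whose value is ignored, and this cannot increase $Z_k$.

## 2. A Worst Case Problem for Every Procedure

We first describe an idealized random objective, and show in Lemma 2.1 that actual star-convex programs can imitate it. Lemma 2.2 and Theorem 2.3 then compare an arbitrary procedure with pure adaptive search.

The construction has three ingredients.

- A random point $z\in S$, whose distribution gives probability zero to every line.
- For each $z$, a Lipschitz convex function $F_z:S\to[0,1]$ whose only zero is $z$.
- A random variable $N\ge0$ with the following density, where $0<\gamma<n$, $0\le\lambda\le\gamma$, $B>0$, and $\kappa$ is the normalizing constant:

$$\psi(s)=\begin{cases}\kappa e^{-\lambda|s-B/2|},&0\le s\le B,\\ \psi(B)\,e^{-\gamma(s-B)},&s>B.\end{cases}$$

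Put $T(s)=\Pr(N\ge s)$. Integrating the corresponding inequality for $\psi$ gives, for all real $s$ and all $u\ge0$,

$$T(s+u)\ge e^{-\gamma u}\,T(s),\qquad\text{with equality if } s\ge B. \tag{1}$$

The *depth* of a positive value $y$ is $-\ln y$. Write $\rho_z(x)=-\ln F_z(x)\ge0$.

In the *independent model*, $z$ is drawn once and the procedure is answered as follows.

- A point $x$ evaluated in Step 1 receives depth $\rho_z(x)+N$, with a fresh copy of $N$.
- A threshold of depth $d$ in Step 2 produces a point $X$ of depth $\rho_z(X)+N$. Here $X$ is uniform on $S$ and $N$ is independent of it, and the pair is then conditioned on $\rho_z(X)+N\ge d$.

Let $M_k$ be the greatest depth observed in $k$ iterations.

**Lemma 2.1:** *For every procedure, every $k$ and $m$, and every $\epsilon>0$, there is a Lipschitz star-convex program on $S$ for which*

$$\Pr(Z_k\le1/m)\le\Pr(M_k\ge\ln m)+\epsilon,$$

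*where the right side refers to the independent model.*

**Proof:** Realize each sampling step of the independent model by rejection. Draw uniform trial points from $S$, give each a fresh $N$, and return the first whose depth is at least $d$. A trial is accepted with probability at least $T(d)>0$. Thus a run of $k$ iterations visits finitely many points, counting both evaluations and trials.

We claim that these points almost surely lie on distinct rays from $z$. They are distinct points, because trial points have densities, and the rejected ones still have densities given $z$ and everything that the procedure sees. Now condition on the seed and on the first $j$ visited points $x_l$ and their depths $s_l$. By Bayes' formula, the conditional law of $z$ has density proportional to $\prod_l\psi(s_l-\rho_z(x_l))$ with respect to its original law. It therefore gives no mass to lines. The next point is chosen without further reference to $z$. Almost surely it differs from $z$, and no line joining it to an earlier point contains $z$. The claim follows by induction.

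Next, tile $\mathbb R^n$ by cubes of side $h<1$, and translate the tiling by an independent uniform vector in $[0,h]^n$. The *core* of a cube is the concentric cube of side $(1-h)h$. Let $\chi:\mathbb R^n\to[0,1]$ be Lipschitz, equal to $1$ on the cores and to $0$ on the faces. Give the cubes $C$ independent marks $N_C$ with density $\psi$. With $\theta(x)=(x-z)/|x-z|$, define $f(z)=0$ and

$$f(x)=G(\theta(x))\,F_z(x),\qquad\text{where } G(\theta)=e^{-\chi(\theta)N_C}\ \text{ for }\theta\in C .$$

Only finitely many cubes meet the unit sphere, so $G$ is positive and Lipschitz there. Since $F_z$ is Lipschitz and vanishes at $z$, the function $f$ is Lipschitz. It is star-convex with unique minimizer $z$, because $G(\theta(x))$ is constant on rays from $z$. Also $y_*=0$ and $y^*\le1$, so $Z_k\ge Y_k$.

Run the procedure on this random $f$, using the same $z$, seed and trial points as in the independent run. Assign marks to cubes in the order in which they are first met, using the same sequence of copies of $N$. The two runs agree whenever the directions visited in the independent run lie in the cores of distinct cubes.

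Those directions are finite in number, distinct, and independent of the tiling. Each lies in a core with conditional probability $(1-h)^n$. The probability of agreement therefore tends to one as $h\to0$. For small $h$ the required inequality holds on average over $f$, and hence for some fixed $f$. ∎

Lemma 2.1 lets us argue entirely in the independent model. We next give a condition under which its samples reveal nothing about $z$.

**Condition (a).** There is a set $W\subset S$ of positive volume on which $F_z$ does not depend on $z$ and $\rho_z\le\rho_1$. Moreover, for every $z$,

$$\frac1{\nu(S)}\int_{S\setminus W}F_z(x)^{-\gamma}\,dx\le p .$$

The *blind model* is the independent model with every sample further conditioned on $X\in W$. The law of a blind sample and its depth depends on the threshold but not on $z$.

**Lemma 2.2:** *Under (a), the independent and blind models can be coupled to agree for $k$ iterations with probability at least $1-kp$. The blind model can be realized so that, if the $i$th threshold has depth $d$, the $i$th sample has depth at most*

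$$\max(d,\rho_1+B)+E_i/\gamma .$$

**Proof:** In the independent model the density of $X$ is proportional to $T(d-\rho_z(x))$. By (1),

$$T(d)\le T(d-\rho_z(x))\le T(d)\,F_z(x)^{-\gamma}.$$

Hence $\Pr(X\notin W)\le p$ at every threshold, which gives the coupling.

Put $d'=\max(d,\rho_1+B)$, and condition on the past and on $X\in W$. Since $d'-\rho_z(X)\ge B$, the probability that the depth is at least $d'+u$ is

$$\frac{T(d'+u-\rho_z(X))}{T(d-\rho_z(X))}\le\frac{T(d'+u-\rho_z(X))}{T(d'-\rho_z(X))}=e^{-\gamma u}\qquad(u\ge0).$$

Successive quantile couplings produce the independent variables $E_i$. ∎

A procedure could generate blind samples from its own seed. Its only information about $z$ therefore comes from the noisy evaluations in Step 1. The second condition says that these locate $z$ slowly.

**Condition (b).** For some $\rho_2\ge\rho_1$, the following holds in the blind model with probability at least $1-p'$. For each $i\le k$, every point $x$ evaluated in Step 1 of iteration $i$ satisfies

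$$\rho_z(x)\le\rho_2+\frac{i}{2\gamma}.$$

**Theorem 2.3:** *Suppose that (a) and (b) hold for a given procedure and a given $k$. For every $m>1$ and $\Lambda>0$, there is a Lipschitz star-convex program on $S$ for which*

$$\Pr(Z_k\le1/m)\le\Pr\Big(\Gamma_k\ge\gamma(\ln m-\rho_2-B)-2\Lambda-\tfrac12\Big)+kp+p'+(kw+2)e^{-\Lambda}.$$

**Proof:** Work in the blind model, and put $D=\rho_2+B+\Lambda/\gamma$. By (1), $\Pr(N>B+\Lambda/\gamma)\le e^{-\Lambda}$. Outside an event of probability $p'+kwe^{-\Lambda}$, every evaluation in iteration $i\le k$ therefore has depth at most $D+i/(2\gamma)$.

A threshold is no deeper than the best previous observation. Lemma 2.2 thus gives, with $M_0=-\infty$,

$$M_i\le\max\Big(M_{i-1},\,D+\frac i{2\gamma}\Big)+\frac{E_i}\gamma .$$

Iterating this inequality,

$$\gamma(M_k-D)\le\max_{1\le i\le k}\Big(\frac i2+E_i+\dots+E_k\Big)=\Gamma_k+\frac12+\max_{0\le j<k}\sum_{l=1}^j\Big(\frac12-E_l\Big).$$

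The variable $e^{1/2-E_l}$ has mean $\sqrt e/2<1$, so the exponentials of the last partial sums form a supermartingale starting at one. By the maximal inequality, the last maximum exceeds $\Lambda$ with probability at most $e^{-\Lambda}$.

Outside these events, $M_k\ge\ln m$ implies the stated inequality for $\Gamma_k$. Return to the independent model by Lemma 2.2, and apply Lemma 2.1 with $\epsilon=e^{-\Lambda}$. ∎

Theorem 2.3 says that the procedure does no better than pure adaptive search on a cone of dimension $\gamma$, apart from a head start. It remains to bring $\gamma$ close to $n$ while keeping the head start small.

## 3. Analytic Lower Bounds on Performance

We make two choices of $F_z$. The first is suited to large $n$ and the second to large $m$. In each case condition (b) is verified in the Appendix.

**Theorem 3.1:** *Fix $0<\delta<1$ and put $\beta=n^{-\delta/5}$. There are polytopes $S_n\subset\mathbb R^n$ and numbers $\epsilon_n\to0$ with the following property. If*

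$$m\ge2,\qquad w\ln m\le n^{1-\delta},\qquad k\le(1-7\beta)\,n\ln m,$$

*then every procedure with $w$ evaluations has $\Pr(Z_k\le1/m)\le\epsilon_n$ on some Lipschitz star-convex program on $S_n$.*

**Proof:** We may assume that $n$ is large. Let $\ell=\lceil\beta n/4\rceil$ and $n_1=n-2(\ell-1)$. Let $\Delta$ be the simplex of probability vectors in $\mathbb R^\ell$, with vertices $e_1,\dots,e_\ell$. Take

$$S_n=[-1,1]^{n_1}\times\Delta\times\Delta,$$

regarded as a body in $\mathbb R^n$, and write its points as $x=(v,u,u')$.

Choose $I,I'$ uniformly from $\{1,\dots,\ell\}$ and $U,U'$ uniformly from $\Delta$, all independently. Set

$$\zeta=\tfrac12(e_I+U),\qquad\zeta'=\tfrac12(e_{I'}+U'),\qquad z=(0,\zeta,\zeta').$$

This distribution gives no mass to lines. Define

$$g_z(u,u')=1-\min_{1\le a\le\ell}\min\Big(\frac{u_a}{\zeta_a},\frac{u'_a}{\zeta'_a}\Big),\qquad F_z(x)=\max\big(\|v\|_\infty,\ e^{-\beta}g_z(u,u')\big).$$

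The function $g_z$ is the conical objective on $\Delta\times\Delta$ with apex $(\zeta,\zeta')$. It is convex and piecewise linear, takes values in $[0,1]$, and vanishes only at the apex. Thus $F_z$ is admissible. For the noise, take

$$\gamma=(1-\beta)n,\qquad B=\beta,\qquad\lambda=\frac{4\ln n}{\beta}.$$

On $W=\{\|v\|_\infty\ge e^{-\beta}\}$ we have $F_z=\|v\|_\infty$, so we may take $\rho_1=\beta$. Everywhere $F_z\ge\|v\|_\infty$, and $n_1-\gamma\ge\beta n/2$. Hence

$$\frac1{\nu(S_n)}\int_{S_n\setminus W}F_z^{-\gamma}\le\int_0^{e^{-\beta}}n_1t^{n_1-\gamma-1}\,dt\le\frac2\beta e^{-\beta^2n/2}.$$

Since $k\le kw\le n^{2-\delta}$, condition (a) holds with $kp=o(1)$. By Lemma A.1, condition (b) holds with $\rho_2=2\beta$ and $p'=o(1)$. These estimates are uniform in $m$, $w$, $k$ and the procedure.

Apply Theorem 2.3 with $\Lambda=2\ln n$. Its three error terms tend to zero. Since $n\le H/\ln2$, its threshold for $\Gamma_k$ satisfies

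$$(1-\beta)n(\ln m-3\beta)-4\ln n-\tfrac12\ge(1-6\beta)H$$

for large $n$. As $k\le(1-7\beta)H$, Chebyshev's inequality bounds the probability that $\Gamma_k$ reaches this threshold by $1/(\beta^2H)$. This tends to zero uniformly. ∎

For fixed $m$, Theorem 3.1 says that the samples cannot be economized even with the help of nearly $n^2$ evaluations in all. The next result holds in every dimension above one, and on ordinary feasible regions such as boxes and balls.

**Theorem 3.2:** *For every $w$ there are constants $C$ and $m_0$ with the following property. Let $n\ge2$, let $S\subset\mathbb R^n$ be any centrally symmetric convex body, and let $m\ge m_0$. If*

$$k\le H-C\big(n\ln\ln m+\sqrt{H\ln H}\big),$$

*then every procedure with $w$ evaluations has $\Pr(Z_k\le1/m)\le2/\ln H$ on some Lipschitz star-convex program on $S$.*

**Proof:** Center $S$ at the origin, and let $\|\cdot\|$ be the norm whose unit ball is $S$. Put

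$$\beta=\max\Big(\frac1{\ln m},\sqrt{\frac{\ln H}H}\Big),\qquad\Lambda=2\ln H,\qquad r=\frac\beta{2e}\big(\beta e^{-\Lambda}\big)^{1/(\beta n)}.$$

Taking $m_0$ large ensures that $\beta\le1/2$. Let $z$ be uniform on $rS$, and define

$$F_z(x)=\max\big(\|x\|-r,\ (1-\beta)\|x-z\|\big).$$

This function is convex and vanishes only at $z$. It is at most one on $S$ because $r\le\beta$. For the noise, take

$$\gamma=(1-\beta)n,\qquad\lambda=0,\qquad B=8w\ln(2A+1),\quad\text{where }A=8w+1 .$$

Let $W=\{x\in S:\|x\|\ge(2-\beta)r/\beta\}$, which has positive volume. On $W$,

$$\|x\|-r\ge(1-\beta)(\|x\|+r)\ge(1-\beta)\|x-z\|.$$

Thus $F_z(x)=\|x\|-r\ge r$ there, and we may take $\rho_1=\ln(1/r)$.

Outside $W$ we have $\|x-z\|\le2r/\beta$. Since $(1-\beta)^{-(1-\beta)}\le e^\beta$,

$$\frac1{\nu(S)}\int_{S\setminus W}F_z^{-\gamma}\le(1-\beta)^{-\gamma}\int_0^{2r/\beta}nt^{\beta n-1}\,dt\le\frac1\beta\Big(\frac{2er}\beta\Big)^{\beta n}=e^{-\Lambda}.$$

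So (a) holds with $p=e^{-\Lambda}$.

We have $F_z(x)\ge\|x-z\|/2$ and $\gamma\le n$. Lemma A.2, applied for each $i\le k$, therefore gives (b) with

$$\rho_2=\ln(2A/r)+2\Lambda/n,\qquad p'=ke^{-\Lambda}.$$

The threshold for $\Gamma_k$ in Theorem 2.3 is now at least

$$H-\beta H-n\Big(\ln\frac{4eA}\beta+B\Big)-\frac{\Lambda+\ln(1/\beta)}\beta-4\Lambda-\frac12 .$$

The choice of $\beta$ gives

$$\beta H\le n+\sqrt{H\ln H},\qquad\ln\frac1\beta\le\ln\ln m\le\ln H,\qquad\frac1\beta\le\sqrt{\frac H{\ln H}} .$$

The threshold is therefore at least $H-C'(n\ln\ln m+\sqrt{H\ln H})$, where $C'$ depends only on $w$.

Take $C=C'+1$. Then the threshold exceeds $k$ by at least $\sqrt{H\ln H}$, and Chebyshev's inequality bounds the probability of reaching it by $1/\ln H$. The error terms in Theorem 2.3 total $(kw+2k+2)/H^2\le(w+4)/H$. This is at most $1/\ln H$ when $m_0$ is large. ∎

Together, the two theorems cover every way in which the problem can grow.

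**Corollary 3.3:** *Fix $w\ge1$ and $0<\alpha<1$. As $n\ln m\to\infty$ with $n\ge2$ and $m\ge2$,*

$$\frac{K_{\alpha,m}(n,w)}{n\ln m}\longrightarrow1 .$$

*For fixed $m\ge2$ and $0<\delta<1$, the same limit holds as $n\to\infty$, uniformly over $w\le n^{1-\delta}$. In both cases pure adaptive search attains the limit.*

**Proof:** Proposition 1.1 gives the upper bound. For the lower bound, any sequence with $n\ln m\to\infty$ has a subsequence along which either $m\to\infty$, or $m$ is bounded and $n\to\infty$. In the first case apply Theorem 3.2, whose correction term is $o(H)$ uniformly in $n$. In the second case apply Theorem 3.1. The statement about growing $w$ follows from Theorem 3.1 with $\delta/2$ in place of $\delta$. ∎

The limit does not depend on $\alpha$. For any fixed $\eta>0$, pure adaptive search succeeds on every star-convex program in $(1+\eta)n\ln m$ iterations with probability tending to one. In $(1-\eta)n\ln m$ iterations, the worst case success probability of every procedure tends to zero.

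## 4. Conclusion

The linear bound for pure adaptive search has a converse on the class of programs to which its proof applies. For star-convex programs in dimension at least two, neither memory nor a fixed number of additional evaluations per sample reduces the leading term $n\ln m$. In high dimension and at fixed accuracy, the number of evaluations per sample may grow almost linearly without changing this.

The result has three limitations. It is asymptotic, and the constants have not been optimized. The Lipschitz constant of the hard objective depends on the procedure, so nothing is claimed for classes with a prescribed Lipschitz constant. Finally, the hard objectives are not convex. For convex programs, the conclusion is only that a better guarantee must use more than convexity along segments ending at the optimum.

## Appendix

An *evaluation method* is a randomized rule that chooses $x_1,x_2,\dots\in S$ adaptively and observes only $\rho_z(x_l)+N_l$, with independent noises $N_l$ of density $\psi$. We take the rule to be defined for all real observations. By the remark after Lemma 2.2, the points evaluated in Step 1 of the blind model are those of an evaluation method.

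**Lemma A.1:** *In the setting of Theorem 3.1, an evaluation method making $q\le n^{2-\delta}$ evaluations has $\max_l\rho_z(x_l)\le2\beta$ with probability $1-o(1)$, uniformly over methods.*

**Proof:** For $x=(v,u,u')$, put

$$\mu(x)=\min(u_I,u'_{I'}),\qquad\rho_0(x)=-\ln\max(\|v\|_\infty,e^{-\beta})\le\beta .$$

Since $\zeta_I,\zeta'_{I'}\ge1/2$, we have $1-2\mu\le g_z\le1$. Whenever $\mu(x)\le\beta/4$, it follows that

$$0\le\rho_z(x)-\rho_0(x)\le-\ln(1-2\mu(x))\le4\mu(x)\le\beta .$$

It suffices to show that the event $\mathcal B=\{\max_l\mu(x_l)>\beta/4\}$ has probability $o(1)$.

Because $\lambda\le\gamma$, we have $\kappa\ge\lambda/2$. Thus $\psi$ dominates the Laplace density $(\lambda/2)e^{-\lambda|s-B/2|}$ on $[0,B]$, and their total variation distance is at most $e^{-\lambda B/2}=n^{-2}$. Replacing all the noises by Laplace variables $\xi_l$ changes $\Pr(\mathcal B)$ by at most $qn^{-2}$.

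Consider two joint laws for $z$, the seed and the observations. Under $Q$, the $l$th observation is $\rho_0(x_l)+\xi_l$. Under $P'$, it is $\rho_0(x_l)+\eta_l+\xi_l$, where

$$\eta_l=\big(\rho_z(x_l)-\rho_0(x_l)\big)\,\mathbf 1\{\mu(x_l)\le\beta/4\}.$$

The experiment $P'$ agrees with the true Laplace experiment until $\mathcal B$ occurs, so it gives $\mathcal B$ the same probability.

Under $Q$ the points $x_l$ are independent of $z$. Hence

$$E_Q\,\mu(x_l)^2\le E_Q\,(u_Iu'_{I'})=\ell^{-2},\qquad Q(\mathcal B)\le\frac{16q}{\beta^2\ell^2}.$$

The relative entropy between our Laplace law and its translate by $\eta\ge0$ is $e^{-\lambda\eta}-1+\lambda\eta\le\lambda^2\eta^2/2$. Since $\eta_l\le4\mu(x_l)$, the chain rule gives $\mathrm{KL}(Q\,\|\,P')\le8q\lambda^2/\ell^2$. Pinsker's inequality now yields

$$\Pr(\mathcal B)\le\frac q{n^2}+\frac{16q}{\beta^2\ell^2}+\frac{2\lambda\sqrt q}\ell\le n^{-\delta}+256\,n^{-\delta/5}+32\,n^{-\delta/10}\ln n .\qquad∎$$

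The next proof uses the normalized envelope of a family of densities, a device due to Shtarkov [1987].

**Lemma A.2:** *In the setting of Theorem 3.2, let $i\ge1$ and $q=wi$. For every evaluation method, with probability at least $1-e^{-\Lambda}$,*

$$\min_{l\le q}\|x_l-z\|>\frac rA\exp\Big(-\frac{i/2+2\Lambda}n\Big).$$

**Proof:** As in Lemma 2.1, $x_l\ne z$ almost surely. Put $J_0=0$ and $a_0=0$, and define

$$J_l=\max\Big(J_{l-1},\ \Big\lfloor\log_A\frac r{\|x_l-z\|}\Big\rfloor\Big).$$

Let $a_l=x_l$ if $J_l>J_{l-1}$, and $a_l=a_{l-1}$ otherwise. With $t_l=rA^{-J_l}$,

$$\|a_l-z\|\le t_l,\qquad\|x_l-z\|>t_l/A . \tag{2}$$

Write $b_l=\|x_l-a_l\|$. By (2) and the triangle inequality,

$$\max(b_l-t_l,\ t_l/A)\le\|x_l-z\|\le b_l+t_l .$$

The ratio of these two bounds is at most $2A+1$. Consequently $\rho_z(x_l)$ lies in an interval $\mathcal I_l$ of length at most $\tau=\ln(2A+1)$, and this interval is determined by $x_1,\dots,x_l$ and $J_1,\dots,J_l$.

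Since $\lambda=0$, the density $\psi$ is nonincreasing on $[0,\infty)$ and bounded by $1/B$. Therefore

$$\int\sup_{\rho\in\mathcal I_l}\psi(s-\rho)\,ds\le1+\frac\tau B=1+\frac1{8w}. \tag{3}$$

Fix a nondecreasing sequence $\mathbf j=(j_1,\dots,j_q)$ of nonnegative integers. Define an experiment $Q_{\mathbf j}$ in which $a_l$ and $\mathcal I_l$ are computed from $\mathbf j$ in place of $(J_l)$. Its $l$th observation is drawn from the integrand in (3), normalized to be a density.

Under $Q_{\mathbf j}$ the whole run is independent of $z$, which is uniform on $rS$. The event $\|a_q-z\|\le rA^{-j_q}$ thus has $Q_{\mathbf j}$-probability at most $A^{-nj_q}$. On the event $(J_l)=\mathbf j$, the true joint density of $z$ and the run is at most $(1+1/(8w))^q$ times its density under $Q_{\mathbf j}$. Together with (2), this gives

$$\Pr\big((J_l)=\mathbf j\big)\le\Big(1+\frac1{8w}\Big)^qA^{-nj_q}.$$

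There are $\binom{q+j-1}{j}$ sequences with $j_q=j$. Using $n\ge2$ and $A=8w+1$, we obtain

$$E\,A^{nJ_q/2}\le\Big(1+\frac1{8w}\Big)^q\big(1-A^{-n/2}\big)^{-q}\le\Big(1+\frac1{8w}\Big)^{2q}\le e^{i/4}.$$

By Markov's inequality, $A^{J_q}<\exp((i/2+2\Lambda)/n)$ with probability at least $1-e^{-\Lambda}$. Since $t_l\ge t_q$ for $l\le q$, the second inequality in (2) completes the proof. ∎
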